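# Aggressive Pruning for Every Dataset and Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yianilos showed that a linear-space tree answers radius-limited nearest neighbor queries in sublinear time when the data are uniform in a Euclidean hypercube. He asked for distribution-independent bounds, and for methods that work in more general spaces. We keep his kind of query, a data point plus a random displacement, and allow an arbitrary dataset and an arbitrary norm on $\mathbb R^d$.

Suppose the displacement is subgaussian relative to a known Gaussian vector of mean norm $\varrho$. Its law is otherwise unknown. For each fixed $\gamma>0$ we build, in expected polynomial time, an index of $O(n)$ words that is searched in $n^{\gamma}d^{O(1)}$ steps. With high probability it returns a point whose distance to the query exceeds that of the original data point by at most $O(\sqrt{\log 2C})\,\varrho$, where $C\le\sqrt d$ is the cotype 2 constant of the norm. The factor is thus $O(\sqrt{\log d})$ in every norm, and constant when $C$ is bounded. The norm is accessed through oracles, in suitably chosen coordinates. We also prove a bound for displacements with an arbitrary known law.

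## 1. Introduction

Aggressive pruning [Yia02] rests on one observation. A displacement in a random direction changes a projection far less than its length would permit. A search can therefore discard branches that the triangle inequality cannot rule out.

The analysis in [Yia02] also needs the projected *data* to be well spread. That is where it uses the uniform distribution and the Euclidean norm. The paper closes by asking for distribution-independent bounds, and for a general tool built from user-supplied distance functions, projectors and sample queries. It insists throughout on nearly linear space.

We show that in normed spaces no assumption on the data is needed. Either half of the points lie in a small ball, or there is an efficiently computable projector that spreads the data much more than it spreads the noise. In general this projector is nonlinear.

**Setting.** Let $\|\cdot\|$ be a norm on $\mathbb R^d$, with dual unit ball
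$$B^*=\{\theta:\langle\theta,z\rangle\le\|z\|\text{ for all }z\}.$$
Write $|\cdot|$ for the Euclidean norm, and assume $\|z\|\le|z|\le D\|z\|$. By John's theorem there are coordinates in which $D\le\sqrt d$. The value of $D$ affects only running times.

We count as one step an operation on real numbers, a random sample, a matrix square root, or a call to one of two user-supplied routines:

- Given $z$, return $\|z\|$ and a $\theta_z\in B^*$ with $\langle\theta_z,z\rangle=\|z\|$.
- Given a point and a Euclidean metric, return the nearest point of $B^*$.

Both are convex programs in $d$ variables and do not involve the dataset. A word holds a real number or a pointer.

The (Gaussian) cotype 2 constant of the norm is the least $C$ such that
$$\sum_j\|w_j\|^2\le C^2\,\mathbb E\Big\|\sum_j g_jw_j\Big\|^2$$
for all finite families $(w_j)$, where the $g_j$ are independent standard normals. It is at most $\min(D,\sqrt d)$. It is bounded by an absolute constant for subspaces of $L_p$ and for the Schatten $p$-norms when $1\le p\le2$ [TJ74].

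**Theorem 1.1.** *Fix $0<\gamma<1$. Let $\Sigma$ be positive definite, $G\sim N(0,\Sigma)$, and $\varrho=\mathbb E\|G\|$. Let $C$ be an upper bound on the cotype 2 constant. There is a radius*
$$r=O\!\left(\gamma^{-1}\log(2/\gamma)\,\sqrt{\log 2C}\right)\varrho$$
*for which the following holds. Given $\Sigma$, $C$, $r$ and any set $P$ of $n$ points, one can build in expected $\mathrm{poly}(n,d,D)$ steps an index occupying $O(n)$ words in addition to $P$ and $\Sigma$. A search takes $n^\gamma\,\mathrm{poly}(d,D)$ steps.*

*Let $x\in P$, and let $W$ be any random vector, independent of the algorithm's random choices, such that*
$$\mathbb E\,e^{\langle u,W\rangle}\le e^{\langle u,\Sigma u\rangle/2}\qquad\text{for all }u. \tag{1}$$
*With probability $1-O(n^{-c})$, where $c=c(\gamma)>0$, the search for $q=x+W$ returns $y\in P$ with*
$$\|q-y\|\le\|q-x\|+r.$$

The law of $W$ is not given to the algorithm, and it may depend on $x$. A successful search returns $x$ itself if every other data point is farther than $2\|W\|+r$ from $x$.

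The experiments of [Yia02] take $W$ uniform on a sphere, say of radius $\sigma\sqrt d$. Then (1) holds with $\Sigma=\sigma^2I$, and $\varrho\le\mathbb E\|W\|$. For these queries, and for Gaussian ones, the error is $O(\sqrt{\log 2C})$ times the mean length of the displacement.

Euclidean approximate search does not give Theorem 1.1, even for Gaussian $W$. Take the $\ell_\infty$ norm and $\Sigma=I$. Two data points can be much farther apart than $r$ while their Euclidean distance is only polylogarithmic in $d$. The query is at Euclidean distance about $\sqrt d$ from both.

Our second result makes no assumption on the shape of the noise, but needs to sample it.

**Theorem 1.2.** *Fix $0<\gamma,\delta<1$. There is an integer $T=O_{\gamma,\delta}(\log 2d)$ with the following property. Let $Z$ be a mean-zero random vector, given by a sampler and its covariance matrix. Suppose we are given*
$$r\ \ge\ 32\,\mathbb E\|Z_1+\dots+Z_T\|+c_{\gamma,\delta}\,(\mathbb E\|Z\|^2)^{1/2},$$
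*where the $Z_i$ are independent copies of $Z$ and $c_{\gamma,\delta}$ is a suitable constant. Then any set $P$ of $n$ points has an index with the same construction, space and search bounds as in Theorem 1.1. For every $x\in P$, the search for $q=x+Z$ returns $y$ with $\|q-y\|\le\|q-x\|+r$ with probability at least $1-\delta-o(1)$ as $n\to\infty$.*

**Earlier work.** Nearly linear-space Euclidean search was developed in [Pan06, ALRW17, McC24], among others. For $\ell_\infty$, Indyk [Ind01] obtained approximation $O(\log\log d)$, which is optimal for decision trees [ACP08].

For general norms, the best published bounds we know are those of Andoni, Naor, Nikolov, Razenshteyn and Waingarten. They obtain approximation $O(\log d)$ when only memory probes are counted [ANN+18a]. When query time is counted they obtain $2^{O(\sqrt{\log d\log\log d})}$ [ANN+18b]. Both structures use space $n^{1+\gamma}d^{O(1)}$ and have preprocessing time exponential in $d$. Kush, Nikolov and Tang [KNT21] made the preprocessing polynomial for $\ell_p$ and some Schatten norms.

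Those results hold for adversarial displacements, and ours do not. For Gaussian and spherical displacements, where we know of no better earlier bound, Theorem 1.1 lowers the factor to $O(\sqrt{\log d})$. It does so with efficient search, polynomial preprocessing and linear space.

Gaussian noise is also studied in [AAKK14, KSW26], for Euclidean data near a low-dimensional subspace. Randomized partition trees are analyzed in [DS13], and learned ones in [KPW26], under conditions on the data or the queries.

The alternative "a dense ball or a good cut" comes from [Ind01, ANN+18a]. Our logarithm has the same origin as the one in Naor's average John theorem [Nao21]. The square root reflects the diffusive behavior behind Markov type [Bal92, NPSS06]. A related comparison of norms with Gaussian averages appears in [EL14]. The main new ingredient is Proposition 3.2, which obtains explicit projectors from a potential function driven by the noise itself.

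Section 2 gives the algorithms. Section 3 analyzes them and proves Theorem 1.2. Section 4 proves Theorem 1.1, and Section 5 discusses what remains open.

## 2. Algorithms

The index is built for a mean-zero *reference noise* $Z$, with covariance $\Sigma_Z$ and $s=(\mathbb E\|Z\|^2)^{1/2}$. Let $\Gamma\in[1,D]$ be a number such that
$$\sum_j w_jw_j^{\mathsf T}\preceq\Sigma_Z\quad\Longrightarrow\quad\sum_j\|w_j\|^2\le\Gamma^2s^2. \tag{2}$$

The value $\Gamma=D$ always works, because $\sum\|w_j\|^2\le\sum|w_j|^2\le\mathbb E|Z|^2\le D^2s^2$. Condition (2) does not depend on coordinates, so $\min(D,\sqrt d)$ works too.

If $Z$ is Gaussian, we may take $\Gamma=\min(C,D)$. Indeed, $Z$ is then distributed as $\sum g_jw_j$ plus an independent centered Gaussian, and Jensen's inequality gives $\mathbb E\|\sum g_jw_j\|^2\le s^2$.

Given $0<\gamma,\delta<1$, put
$$\kappa=\frac{\gamma}{2\ln(7/\gamma)},\qquad \tau=\Big(\frac{\kappa\delta}{4096}\Big)^2,\qquad k=\kappa\ln n .$$
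Let $T$ be the least integer with $(1+\tau)^T\ge(64\Gamma)^2$. Thus $T=\Theta(\tau^{-1}\log2\Gamma)$. We assume
$$r\ge\max\big\{\,2s/\sqrt\tau,\ \ 32\,\mathbb E\|Z_1+\dots+Z_T\|\,\big\}. \tag{3}$$
We also use the auxiliary quantities
$$\Lambda=4\Gamma\sqrt\tau,\qquad L=4D(2d/\tau)^{1/4},\qquad \eta=\frac{\tau^2}{2^{17}dDL^2},\qquad n_0=\lceil d^2/\eta\rceil .$$

### 2.1. Projectors

Call a finite set $U$ *spread* if no closed ball of radius $r$ centered at a point of $U$ contains at least half of $U$. Write $\mathbb E_x$ for the average over $x\in U$.

A *projector* for $U$ is a map $\pi$ from $\mathbb R^d$ to the Euclidean unit ball of $\mathbb R^d$, together with a convex function $b_x$ for each $x\in U$, such that
$$|\pi(x+w)-\pi(x)|^2\le b_x(w)\qquad\text{for all }w. \tag{4}$$

For a spread set $U$ we choose a projector as follows. Find a smallest closed ball that is centered at a point of $U$ and contains at least half of $U$. Let $x_0$ be its center. Its radius exceeds $r$. Rescale the data and the noise so that this radius is $1$. By (3), we then have
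$$s\le\sqrt\tau/2,\qquad \mathbb E\|Z_1+\dots+Z_T\|\le1/32. \tag{5}$$
Let $Q=\{x\in U:\|x-x_0\|\le2\}$.

**Case 1: a vantage point.** Suppose $|Q|<\frac34|U|$. Let the first coordinate of $\pi(z)$ be $\|z-x_0\|-1$ clipped to $[0,1]$, and let the other coordinates be zero. Put $b_x(w)=\|w\|^2$.

Otherwise, translate so that $Q$ has mean zero, and set
$$A=\mathbb E_x\,\theta_x\theta_x^{\mathsf T}+\frac{I}{dD^2},\qquad \Sigma'=\Sigma_Z+\frac\tau d I,\qquad M=A^{-1/2}(A^{1/2}\Sigma'A^{1/2})^{1/2}A^{-1/2}.$$
The matrix $M$ is positive definite and $MAM=\Sigma'$. Change coordinates by applying $M^{-1/2}$ to points and displacements, and $M^{1/2}$ to dual vectors. The norm and $B^*$ are carried along, and the pairing $\langle\theta,z\rangle$ is unchanged. In the next two cases $|\cdot|$ refers to the new coordinates.

**Case 2: a clipped linear map.** Suppose $\mathbb E_x|x|^2\mathbf 1_Q(x)\ge\Lambda/\tau$. Let $\pi(z)$ be the point of the Euclidean unit ball nearest to $z/L$. Put $b_x(w)=|w|^2/L^2$.

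**Case 3: a smoothed norming functional.** In the remaining case, define for $\lambda>0$ and $m\in\mathbb R^d$
$$h_{\lambda,m}(z)=\max_{\theta\in B^*}\Big(\langle\theta,z\rangle-\frac\lambda2|\theta-m|^2\Big).$$
This is a Moreau smoothing of the norm. The maximizer $\theta_{\lambda,m}(z)$ is the point of $B^*$ nearest to $m+z/\lambda$.

Let $\lambda_t=(1+\tau)^t/(16\Lambda)$. Then proceed as follows.

1. Draw $t\in\{0,\dots,T-1\}$ with probability proportional to $\lambda_t$, and put $\lambda=\lambda_t$.
2. Draw $\xi=Z_1+\dots+Z_t$.
3. Starting from $m=0$, repeat $m\leftarrow\mathbb E_x\theta_{\lambda,m}(x+\xi)$ a total of $\lceil64T\lambda L^2\rceil$ times.
4. Put $\pi(z)=\theta_{\lambda,m}(z+\xi)/L$ and
$$b_x(w)=\frac{2}{\lambda L^2}\Big(h_{\lambda,m}(x+\xi+w)-h_{\lambda,m}(x+\xi)-\langle\theta_{\lambda,m}(x+\xi),w\rangle\Big).$$

In every case we regard $\pi$ and $b_x$ as functions on the original space. The map $\pi$ is described by $O(d^2)$ words and is evaluated in $O(d^2)$ steps.

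**Tests.** A projector yields a random test. Let $g_i(z)$ be the $i$th coordinate of $\pi(z)$ minus a median of that coordinate over $U$. Draw $i\in\{1,\dots,d\}$ and $u\in[-4,4]$ uniformly. A point $z$ *passes* if
$$g_i(z)|g_i(z)|>u\ge0\qquad\text{or}\qquad g_i(z)|g_i(z)|<u<0 .$$
At most half of $U$ passes any test.

### 2.2. Construction

A tree is built recursively. A node whose input set $S$ has at most $n_0$ points is a leaf, and stores pointers to those points. Any other node starts with $U=S$ and repeats the following while $|U|>\frac34|S|$.

- If $U$ is not spread, take a ball of radius $r$ that shows this. Store a pointer to its center as the node's *representative*, and delete the points of the ball from $U$.
- If $U$ is spread, perform a *trial*: draw a projector for $U$, and then a test. If at least $\eta|U|$ points pass, store the test and move these points from $U$ to the left child's input. Otherwise discard the test.

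The final $U$ is the right child's input.

Each trial charges every point $x$ of the current $U$ the function
$$\psi_x(w)=\frac1{8d}\Big(\sqrt\tau\,|g(x)|^2+\frac{2}{\sqrt\tau}\,b_x(w)\Big),$$
where $g=(g_1,\dots,g_d)$. The charge is made whether or not the test is stored. Let $\Psi_x$ be the sum of all charges to $x$ in the tree, and put
$$K_x=\{w:\Psi_x(w)\le k/4\}.$$
This is a closed convex set.

When the tree is complete, estimate $\Pr[Z\notin K_x]$ for each of its points, using $\lceil8\delta^{-2}\ln(24n)\rceil$ samples. The tree *serves* $x$ if the estimate is at most $\delta/2$. If it serves fewer than half of its points, discard it and try again. Otherwise keep it, and build the next tree on the points it did not serve. Passing troublesome points to a later tree follows [Yia99].

The index is the resulting forest, which has at most $1+\log_2n$ trees. All trees use the same parameters. The charges are not stored.

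### 2.3. Search

At an interior node, the query *prefers* the left child if it passes at least one stored test. Otherwise it prefers the right child.

In each tree the search visits every node that can be reached from the root by going against the query's preference at most $k$ times, and prunes the rest. This is a limited discrepancy search [HG95]. It examines the representatives of the visited nodes and the points of the visited leaves. It returns the examined point nearest to the query.

## 3. Analysis

We begin with the change of coordinates. Its purpose is to make the norming functionals and the noise short at the same time. This is the only place where (2) is used.

**Proposition 3.1.** *In Cases 2 and 3, in the new coordinates:*

*i) $\mathbb E_x\|x\|\mathbf 1_Q(x)\ge1/8$;*

*ii) $\mathbb E_x|\theta_x|^2\le\Lambda$ and $\mathbb E|Z|^2\le\Lambda$;*

*iii) $Q$ and $B^*$ lie in the Euclidean ball of radius $L$ about the origin.*

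*Proof.* Fix $y\in Q$. By minimality of the ball about $x_0$, fewer than half of the points of $U$ are at distance less than $1$ from $y$. So at least a quarter of the points of $U$ lie in $Q$ and are at distance at least $1$ from $y$. Hence
$$\tfrac14\le\mathbb E_x\|x-y\|\mathbf 1_Q(x)\le\mathbb E_x\|x\|\mathbf 1_Q(x)+\tfrac{|Q|}{|U|}\|y\| .$$
Averaging over $y\in Q$ makes the two terms on the right equal. This gives i).

For ii) and iii) we compute in the coordinates before the change. The two quantities in ii) are at most $\operatorname{tr}(MA)$ and $\operatorname{tr}(M^{-1}\Sigma')$ respectively. These traces are equal, since $MAM=\Sigma'$.

Let $\nu$ be the law of $\theta_x$ plus the uniform probability measure on the vectors $e_i/D$. It is a measure of mass $2$ on $B^*$, with second moment matrix $A$. Therefore
$$\operatorname{tr}(MA)=\int\langle\theta,M\theta\rangle\,d\nu\le\sqrt2\Big(\int\|M\theta\|^2d\nu\Big)^{1/2}.$$
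Under $\nu$, the vector $M\theta$ has second moment matrix $\Sigma'$. Split it as
$$M\theta=\Sigma_Z\Sigma'^{-1}M\theta+\tfrac\tau d\,\Sigma'^{-1}M\theta .$$

The first part has second moment matrix $\Sigma_Z\Sigma'^{-1}\Sigma_Z\preceq\Sigma_Z$. By (2), the integral of its squared norm is at most $\Gamma^2s^2$. The second part has second moment matrix at most $\frac\tau dI$, so the integral of its squared norm is at most $\tau$. By (5),
$$\operatorname{tr}(MA)\le\sqrt2\,(\Gamma s+\sqrt\tau)\le\Lambda ,$$
which proves ii).

Before the change, $B^*$ lies in the Euclidean unit ball, and $|x|\le D\|x\|\le4D$ on $Q$. Also
$$\frac{I}{dD^2}\preceq A\preceq2I,\qquad \frac\tau dI\preceq\Sigma'\preceq2D^2I .$$
From $MAM=\Sigma'$ we get $\frac{\tau}{2d}I\preceq M^2\preceq2dD^4I$. So $M^{-1/2}$ stretches lengths by at most $(2d/\tau)^{1/4}$, and $M^{1/2}$ by at most $(2d)^{1/4}D$. This gives iii). ∎

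For a projector, define its *variance* and its *noise* by
$$V=\mathbb E_x|\pi(x)-\mathbb E_x\pi(x)|^2,\qquad N=\mathbb E_x\mathbb E_Z\,b_x(Z).$$
They play the roles of the two variances $1/3$ and $4R^2$ in [Yia02]. The next proposition says that the first dominates the second on every spread set.

**Proposition 3.2.** *For every spread set $U$, the procedure of Section 2.1 produces a projector, and*
$$\mathbb E\,[\tau V-N/4]\ge16d\eta ,$$
*where the expectation is over the procedure's random choices.*

*Proof.* In Case 1, (4) follows from the triangle inequality. The first coordinate of $\pi$ is $0$ on at least half of $U$ and $1$ on at least a quarter, so $V\ge1/8$. Also $N=s^2\le\tau/4$. Thus $\tau V-N/4\ge\tau/16\ge16d\eta$.

In Case 2, (4) holds because nearest-point maps onto convex sets are 1-Lipschitz. On $Q$ we have $\pi(x)=x/L$, and $Q$ has mean zero. Hence
$$L^2V\ge\mathbb E_x|x|^2\mathbf 1_Q(x)\ge\Lambda/\tau ,$$
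while $L^2N\le\Lambda$. Thus $\tau V-N/4\ge3\Lambda/(4L^2)\ge16d\eta$.

We turn to Case 3. Here $|\pi|\le1$ by Proposition 3.1. The function $h_{\lambda,m}$ is a maximum of affine functions, so $b_x$ is convex. Put $\theta=\theta_{\lambda,m}(z)$ and $\theta'=\theta_{\lambda,m}(z+w)$. The objective defining $h_{\lambda,m}(z+w)$ is $\lambda$-strongly concave. Comparing its values at $\theta'$ and $\theta$ gives
$$h_{\lambda,m}(z+w)\ge h_{\lambda,m}(z)+\langle\theta,w\rangle+\tfrac\lambda2|\theta'-\theta|^2 .$$
With $z=x+\xi$, this is (4).

Now define the potential
$$\Phi(\lambda,\xi)=\max_m\ \mathbb E_x\,h_{\lambda,m}(x+\xi).$$
Raising $\lambda$ lowers $\Phi$ by an amount governed by the variance. Adding a copy of $Z$ to $\xi$ raises it by an amount governed by the noise. We will do both $T$ times and find that $\Phi$ has fallen.

*The computed $m$ is nearly optimal.* Fix $\lambda$ and $\xi$, and let $\varphi(m)=\mathbb E_xh_{\lambda,m}(x+\xi)$. This function is concave, because the objective defining $h$ is jointly concave in $(\theta,m)$. Its gradient is $\lambda(\bar\theta-m)$, where $\bar\theta=\mathbb E_x\theta_{\lambda,m}(x+\xi)$. The gradient is $\lambda$-Lipschitz, since the identity minus a nearest-point map is 1-Lipschitz.

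Moving $m$ to its nearest point in $B^*$ does not decrease $\varphi$. So there is a maximizer of length at most $L$. The iteration $m\leftarrow\bar\theta$ is gradient ascent with step $1/\lambda$, and the standard bound on its error after $j$ steps is $\lambda L^2/(2j)$. With $\zeta=1/(128T)$, the computed $m$ therefore satisfies
$$\varphi(m)\ge\Phi(\lambda,\xi)-\zeta,\qquad \tfrac\lambda2|\bar\theta-m|^2\le\zeta . \tag{6}$$
The second inequality holds because replacing $m$ by $\bar\theta$ increases $\varphi$ by at least its left side.

*One step.* Keep this $m$. Put $\lambda'=(1+\tau)\lambda$, $z=x+\xi$ and $w=Z$, and write $\beta=L^2b_x(Z)$. By (4),
$$|\theta'-m|^2\le2\beta+2|\theta-m|^2 .$$
Using $\theta'$ as a candidate in the maximum that defines $h_{\lambda',m}(z+Z)$, we obtain
$$\begin{aligned}
h_{\lambda',m}(z+Z)&\ge h_{\lambda,m}(z+Z)-\tfrac{\tau\lambda}2|\theta'-m|^2\\
&\ge h_{\lambda,m}(z)+\langle\theta,Z\rangle+\lambda(\tfrac12-\tau)\beta-\tau\lambda|\theta-m|^2 .
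\end{aligned}$$
Average over $x$ and $Z$. The term $\langle\theta,Z\rangle$ has mean zero, and $\mathbb E_x|\theta-m|^2=L^2V+|\bar\theta-m|^2$. By (6) and $\tau\le1/4$,
$$\Phi(\lambda,\xi)-\mathbb E_Z\Phi(\lambda',\xi+Z)\le\lambda L^2(\tau V-N/4)+2\zeta . \tag{7}$$

*The two ends.* Taking $m=0$ and the candidates $\theta_x$, Proposition 3.1 ii) gives
$$\Phi(\lambda_0,0)\ge\mathbb E_x\|x\|-\lambda_0\Lambda/2=\mathbb E_x\|x\|-\tfrac1{32}. \tag{8}$$

For an upper bound, let $m$ be arbitrary. For $x\notin Q$ we use $h_{\lambda,m}(x+\xi)\le\|x\|+\|\xi\|$. For $x\in Q$, completing the square gives
$$h_{\lambda,m}(x+\xi)\le\|\xi\|+\langle m,x\rangle+\frac{|x|^2}{2\lambda}.$$
The terms $\langle m,x\rangle$ sum to zero over $Q$. Since Case 2 does not apply,
$$\Phi(\lambda,\xi)\le\|\xi\|+\mathbb E_x\|x\|\mathbf 1_{U\setminus Q}(x)+\frac{\Lambda}{2\tau\lambda}. \tag{9}$$

The choice of $T$ gives $16\Lambda/\tau\le\lambda_T\le32\Lambda/\tau$. Let $\xi_t=Z_1+\dots+Z_t$. The contributions of points outside $Q$ cancel between (8) and (9). By (5) and Proposition 3.1 i),
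$$\Phi(\lambda_0,0)-\mathbb E\,\Phi(\lambda_T,\xi_T)\ge\tfrac18-\tfrac3{32}=\tfrac1{32}.$$

*Summation.* Let $V_t$ and $N_t$ belong to the projector obtained from $(\lambda_t,\xi_t)$. Summing (7) over $t<T$ gives
$$L^2\sum_{t<T}\lambda_t\,\mathbb E[\tau V_t-N_t/4]\ge\tfrac1{32}-2T\zeta=\tfrac1{64}.$$
Finally, $\sum_{t<T}\lambda_t\le\lambda_T/\tau\le32\Lambda/\tau^2$ and $\Lambda\le4D$. Since $t$ is drawn with probability proportional to $\lambda_t$,
$$\mathbb E[\tau V-N/4]\ge\frac{\tau^2}{2^{11}\Lambda L^2}\ge16d\eta .\qquad∎$$

We pass from projectors to tests by the rounding used in Cheeger's inequality. A test *separates* two points if exactly one of them passes.

**Proposition 3.3.** *Consider one trial on a spread set $U$.*

*i) Given the projector, for each $x\in U$ and each $w$, the test separates $x$ from $x+w$ with probability at most $\psi_x(w)$.*

*ii) The test is stored with probability at least $2\eta$.*

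*iii) If $\ell$ is the number of points that the trial moves to the left child, then*
$$\mathbb E\sum_{x\in U}\psi_x(Z)\le18\sqrt\tau\;\mathbb E\,\ell .$$

*Proof.* Put $a_i=g_i(x)$ and $\Delta_i=g_i(x+w)-g_i(x)$. Separation requires $u$ to lie between the values of $g_i|g_i|$ at the two points. These values differ by at most
$$2|a_i||\Delta_i|+\Delta_i^2\le\sqrt\tau\,a_i^2+2\Delta_i^2/\sqrt\tau .$$
Divide by $8$, average over $i$, and apply (4). This proves i).

Let $p$ be the fraction of $U$ that passes. Since $|g_i|\le2$, a point $x$ passes with probability exactly $|g(x)|^2/(8d)$, given the projector. Moreover $\mathbb E_x|g(x)|^2\ge V$.

Proposition 3.2 gives $\mathbb EV\ge16d\eta$ and $\mathbb EN\le4\tau\,\mathbb EV$. Consequently
$$\mathbb Ep\ge2\eta,\qquad \mathbb E\,\mathbb E_x\psi_x(Z)\le9\sqrt\tau\;\mathbb Ep .$$
It follows that
$$\mathbb E\ell/|U|=\mathbb E[p\,\mathbf 1_{p\ge\eta}]\ge\mathbb Ep-\eta\ge\tfrac12\mathbb Ep\ge\eta .$$
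This proves iii). It also proves ii), because $p\le1/2$. ∎

**Proposition 3.4.** *The construction takes $\mathrm{poly}(n,d,D,1/\tau)$ steps in expectation, and the forest occupies $O(n)$ words. A search takes $n^\gamma\log^2n\cdot\mathrm{poly}(d,D,1/\tau)$ steps.*

*For $x\in P$, let $K_x$ be its convex set in the tree that serves it. Then, over the random choices of the construction:*

*i) With probability $1-O(n^{-1}\log n)$, we have $\Pr_Z[Z\in K_x]\ge1-\delta$.*

*ii) For each fixed $w$, the probability that $w\in K_x$ and yet the search for $x+w$ examines no point within distance $r$ of $x$ is $O(n^{-\kappa/2}\log n)$.*

*Proof.* *Space.* Before a node's last stored test, fewer than $|S|/4$ points have been moved left. That test moves at most $|S|/2$ more. So both children receive at most $\frac34|S|$ points, and a path has at most $H=3.5\ln n$ interior nodes.

A node stores at most $1/\eta$ tests. It has at most one representative, since deleting a ball ends the loop.

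Consider a tree on $n'$ points. The nodes whose sizes lie in $(n_0(4/3)^j,\,n_0(4/3)^{j+1}]$ have disjoint input sets. Summing over $j\ge0$, there are at most $4n'/n_0$ interior nodes. Each occupies $O(d^2/\eta)=O(n_0)$ words. So the tree occupies $O(n')$ words, and the forest occupies $O(n)$.

*Search time.* Put $\alpha=\gamma/7$. At depth $j\le H$, the number of visited nodes in a tree is at most
$$\sum_{i\le k}\binom ji\le\alpha^{-k}(1+\alpha)^H\le n^{\gamma/2}\,n^{\gamma/2}.$$
Each visit costs $\mathrm{poly}(d,D,1/\tau)$ steps. There are $O(\log n)$ depths and $O(\log n)$ trees.

*Construction time and i).* Consider one attempt to build a tree on $n'$ points. Apply Proposition 3.3 iii) to each trial, conditionally on everything before it, and sum. Each point is moved left at most $H$ times, so
$$\mathbb E\sum_x\Psi_x(Z)\le18\sqrt\tau\,Hn'=63\sqrt\tau\,n'\ln n .$$
Let $f_x=\Pr_Z[Z\notin K_x]$ in this attempt. Markov's inequality gives
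$$\mathbb E\sum_xf_x\le\frac{252\sqrt\tau}{\kappa}\,n'\le\frac{\delta n'}{16}.$$
Thus the expected number of points with $f_x>\delta/4$ is at most $n'/4$.

By Hoeffding's inequality, each estimate errs by more than $\delta/4$ with probability at most $1/(12n)$. The expected number of unserved points is therefore at most $n'/3$, and the attempt is kept with probability at least $1/3$.

The whole construction thus makes $O(\log n)$ attempts in expectation. With Proposition 3.3 ii), this gives the construction time. A served point with an accurate estimate has $f_x\le\delta$, so a union bound over attempts gives i).

*Proof of ii).* Fix $x$, $w$ and an attempt involving $x$. Let $Y$ count the trials that charge $x$ and whose test separates $x$ from $x+w$.

Let $I$ indicate separation in one trial that charges $x$. By Proposition 3.3 i), conditionally on the past and on the trial's projector,
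$$\mathbb E\exp\big(I-(e-1)\psi_x(w)\big)\le1 .$$
The running product of these factors is a nonnegative supermartingale. Hence $\mathbb E\exp(Y-(e-1)\Psi_x(w))\le1$, and
$$\Pr[\,Y>k\text{ and }\Psi_x(w)\le k/4\,]\le e^{-k/2}=n^{-\kappa/2}.$$
The probability that this happens in any attempt is $O(n^{-\kappa/2}\log n)$.

Suppose it happens in none, and that $w\in K_x$. Then $Y\le k$ in the tree that serves $x$. Follow $x$ down this tree, and consider a node where $x+w$ prefers the child that did not receive $x$.

- If $x$ went left, the test that moved it separates $x$ from $x+w$.
- If $x$ went right, any stored test passed by $x+w$ separates them.

In both cases the trial charged $x$. So there are at most $k$ such nodes, and the search follows the path of $x$ to its end. There it examines either $x$ itself or a representative within distance $r$ of $x$. ∎

*Proof of Theorem 1.2.* Take $\Gamma=\min(D,\sqrt d)$, and run the algorithms with $\gamma/2$ in place of $\gamma$ to absorb the logarithms. Take $c_{\gamma,\delta}=2/\sqrt\tau$, so that (3) holds.

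The query's displacement $Z$ is independent of the construction. By Proposition 3.4, with probability at least $1-\delta-o(1)$ the search examines a point within distance $r$ of $x$. The point it returns is at least as close to $q$ as that one. ∎

## 4. Unknown Displacements

We have not yet used the convexity of $K_x$. It allows an index built for Gaussian noise to answer all subgaussian queries. We need the following strengthening of Talagrand's comparison theorem [Tal87].

**Comparison theorem** (van Handel [vH25]). *There is an absolute constant $c_0$ such that, if $W$ satisfies (1) and $G\sim N(0,\Sigma)$, then $\mathbb Ef(W)\le\mathbb Ef(c_0G)$ for every convex $f:\mathbb R^d\to\mathbb R$.*

When $W$ is itself distributed as $G$, this theorem is not needed.

*Proof of Theorem 1.1.* Put $G'=c_0G$. Build the forest with reference noise $Z=2G'$, with $\Gamma=\min(C,D)$ and $\delta=1/4$, and with $\gamma/2$ in place of $\gamma$.

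Since $Z$ is Gaussian,
$$\mathbb E\|Z_1+\dots+Z_T\|=\sqrt T\;\mathbb E\|Z\| .$$
The first and second moments of a Gaussian norm are equivalent, so $s=O(\varrho)$. Thus (3) holds with
$$r=O(\sqrt T)\,\varrho=O\!\left(\gamma^{-1}\log(2/\gamma)\sqrt{\log2C}\right)\varrho .$$

To answer a query $q$, draw $R=\lceil2n^{\kappa/4}\ln n\rceil$ independent copies $G_1',\dots,G_R'$ of $G'$. Run the search on each $q+G_j'$. Among all points examined, return the one nearest to $q$. Searching from perturbed copies of the query is an idea of Panigrahy [Pan06]. Since $\kappa\le\gamma$, the total cost is $n^\gamma\,\mathrm{poly}(d,D)$.

Let $q=x+W$, and condition on a construction for which the conclusion of Proposition 3.4 i) holds for $x$. Put
$$F=\tfrac12\big(K_x\cap(-K_x)\big).$$
This set is closed, convex and symmetric. It satisfies $\Pr[G'\in F]\ge1/2$ and $F+F\subseteq K_x$.

Let $\Delta(w)$ be the distance from $w$ to $F$ in the Euclidean metric in which $G'$ is standard. Gaussian isoperimetry gives $\Pr[\Delta(G')>v]\le e^{-v^2/2}$ for $v\ge0$. Hence $\mathbb E\,e^{\Delta(G')^2/4}\le2$.

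The function $e^{\Delta^2/4}$ is convex, so the comparison theorem gives $\mathbb E\,e^{\Delta(W)^2/4}\le2$. Taking $v^2=\frac\kappa2\ln n$, we find
$$\Pr[\Delta(W)>v]\le2n^{-\kappa/8}.$$

Suppose $\Delta(W)\le v$. Write $W=f+z$, where $f\in F$ and $z$ has length at most $v$ in this metric. Because $F$ is symmetric, averaging the Gaussian densities centered at $z$ and $-z$ gives
$$\Pr[z+G'\in F]\ge e^{-v^2/2}\Pr[G'\in F]\ge\tfrac12n^{-\kappa/4}.$$
So with probability at least $1-1/n$, some $j$ has $W+G_j'\in F+F\subseteq K_x$.

Now remove the conditioning. Each $W+G_j'$ is independent of the construction, so Proposition 3.4 ii) applies to it. The probability that its exceptional event occurs for any $j$ is
$$O(Rn^{-\kappa/2}\log n)=O(n^{-\kappa/4}\log^2n).$$
Altogether, with probability $1-O(n^{-\kappa/8})$, one of the searches examines a point within distance $r$ of $x$. The returned point $y$ then satisfies $\|q-y\|\le\|q-x\|+r$. ∎

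## 5. Concluding Remarks

The factor $\sqrt{\log2C}$ has two sources. It takes about $\log2C$ steps to smooth the norming functionals of the data until they can be compared with a linear map. Each step costs one copy of the noise, and independent Gaussian copies add in squares.

We have not proved that this factor is optimal. The main open question is whether Gaussian queries admit a constant factor in every norm. Our trees use only balanced branchings. The treatment of $\ell_\infty$ in [Ind01] suggests that very unbalanced ones may help.

The results are asymptotic. The polynomial factors in $d$ are large, so the search beats a linear scan only when $n$ exceeds a large power of $d$. We have not analyzed finite precision or run experiments. A version with the small overhead of [Yia02] would be needed for the general-purpose tool proposed there.
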